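\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}

\title{A Short Proof of the Optimal Fixed Budget Rate for\\ Infinite-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinitely many Bernoulli arms whose means are drawn independently from an unknown distribution. A constant fraction of the arms have mean at least $\alpha$, and the task is to find one with mean at least $\beta<\alpha$ using $N$ samples. Gong and Sellke proved that the optimal failure probability is $\exp(-(c\pm o(1))N/\log^2N)$, where $c$ is half the squared Fisher information distance between $\alpha$ and $\beta$.

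We give a short, self-contained proof. Both bounds come from one summation by parts, which compares a true arm with a fictitious arm whose mean decays as it is sampled. The optimal algorithm has a single rejection rule, and no batching or moderate deviation theory is needed. The proof also shows that the $o(1)$ term is $O(\log\log N/\log N)$.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A learner facing a multi-armed bandit is usually asked to earn rewards while finding out which arms are good. In \emph{pure exploration} the first demand is dropped: the learner samples for a while, names one arm, and is judged on that arm alone. When the arms are too numerous to try, it is natural to model them as independent draws from a reservoir, and to compete with a quantile of the reservoir \cite{AAKA18}.

Gong and Sellke \cite{GS23} found the sharp asymptotics of this problem under a fixed sample budget. They prove the upper and lower bounds by two separate and delicate arguments. We show that one elementary likelihood computation gives both.

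\subsection{Problem Formulation}

The arms $a_1,a_2,\dots$ have hidden means $p_1,p_2,\dots$, drawn i.i.d.\ from a \emph{reservoir} $\mu$ on $[0,1]$. Given the means, each sample of $a_i$ is an independent Bernoulli$(p_i)$ reward. An \emph{$N$-sample algorithm}, which may be adaptive and randomized, takes $N$ samples and outputs an arm $a_{i^*}$. Write
\[
G_\mu^{-1}(u)=\inf\{\tau:\mu([0,\tau])\ge u\}
\]
for the quantile function. The algorithm is \emph{$(\eta,\eps,\delta)$-PAC} if $p_{i^*}\ge G_\mu^{-1}(1-\eta)-\eps$ with probability at least $1-\delta$.

We take the quantile value $\alpha=G_\mu^{-1}(1-\eta)$ as given, put $\beta=\alpha-\eps$, and assume $0<\beta<\alpha<1$ and $0<\eta<1$. Define
\begin{equation}\label{eq:c}
\theta(u)=\int_0^u\frac{dx}{\sqrt{x(1-x)}}=\arccos(1-2u),
\qquad
c_{\alpha,\beta}=\frac{(\theta(\alpha)-\theta(\beta))^2}{2}.
\end{equation}
Our subject is the following result, whose precise form is given in Subsection~\ref{subsec:overview}.

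\begin{theorem}[{Informal; \cite[Theorem 1.2]{GS23}}]\label{thm:informal}
As $\delta\to0$, the least budget that admits an $(\eta,\eps,\delta)$-PAC algorithm is
\[
N=\big(c_{\alpha,\beta}^{-1}\pm o(1)\big)\log(1/\delta)\big(\log\log(1/\delta)\big)^2.
\]
\end{theorem}

\subsection{Further Notation}

Throughout, $L=\log N$ and $J=[\beta/2,\alpha]$. The constants in $O(\cdot)$, and the constant $C$, which may change from line to line, depend only on $\eta$ and on a positive lower bound for $\min(\beta,\alpha-\beta,1-\alpha)$. We always take $N$ large in terms of the same quantities. We write $\bbE[Z;A]$ for the expectation of $Z$ restricted to the event $A$, and
\[
\kl(u,r)=u\log\frac ur+(1-u)\log\frac{1-u}{1-r}.
\]
The inequality $\log z\le z-1$ gives $\kl(u,r)\le(u-r)^2/(r(1-r))$.

Apart from optional stopping at a bounded time, we quote only Hoeffding's two bounds \cite{Hoe63}. If $X$ takes values in $[0,1]$, and $S$ is a sum of $k$ independent variables with values in $[0,1]$, then for $s\in\mathbb R$ and $t>0$,
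\begin{equation}\label{eq:hoeffding}
\bbE\,e^{s(X-\bbE X)}\le e^{s^2/8},
\qquad
\bbP\big[|S-\bbE S|>t\sqrt k\,\big]\le2e^{-2t^2}.
\end{equation}

\subsection{Related Work}

The PAC criterion above was introduced in \cite{AAKA18} in the fixed confidence setting. For fixed budget, Grossman and Moshkovitz \cite{GM20} proposed testing one arm at a time against a slowly falling threshold, with a budget of order $\log(1/\delta)(\log\log(1/\delta))^2$.

The closest work is \cite{GS23}, which contains the only earlier proof of Theorem~\ref{thm:informal} that we know. Its lower bound first reduces to batched algorithms. It then builds an adversary who conditions the rewards in several stages, and bounds the adversary's cost using a central limit theorem for posteriors and binomial moderate deviations. Its algorithm has three phases, and the analysis uses hypergeometric moderate deviations, a union bound over trajectories, and a hierarchy of small parameters. None of these steps appears below.

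We do keep three ideas from \cite{GS23}. These are that $\theta$ should fall linearly in the logarithm of the sample count, that a hard reservoir should have density bounded below, and that it suffices to control an exponential moment of the rejection time. That paper also has a fixed confidence theorem, with an independent proof, and reductions for unknown $\alpha$. We do not revisit those results.

Our other tools are classical. Flattening a moving boundary by a change of measure, followed by integration by parts, is a standard method for Brownian exit problems; see \cite{Nov81,AK13}. Changing measure on a concentration event is the usual route to fixed budget lower bounds, as in \cite{CL16}. Abandoning an arm when a cumulative sum drops too low is familiar from search among arms of two types \cite{LPXG11,CK14}.

\subsection{Detailed Overview of Main Results}\label{subsec:overview}

\subsubsection*{Matching Upper and Lower Bounds}

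\begin{theorem}\label{thm:UB}
Algorithm~\ref{alg:main}, which depends only on $(N,\alpha,\beta)$, satisfies the following for all large $N$. For every reservoir $\mu$ with $G_\mu^{-1}(1-\eta)\ge\alpha$,
\[
\bbP[p_{i^*}<\beta]\le\exp\left(-\Big(c_{\alpha,\beta}-\frac{C\log\log N}{\log N}\Big)\frac N{\log^2N}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:LB}
Let $\mu$ put mass $\eta$ at $\alpha$ and spread mass $1-\eta$ uniformly over $[\beta/2,\alpha]$, so that $G_\mu^{-1}(1-\eta)=\alpha$. For all large $N$, every $N$-sample algorithm satisfies
\[
\bbP[p_{i^*}<\beta]\ge\exp\left(-\Big(c_{\alpha,\beta}+\frac{C\log\log N}{\log N}\Big)\frac N{\log^2N}\right).
\]
\end{theorem}

The minimax failure probability $\delta_N$ therefore satisfies $\log(1/\delta_N)\sim c_{\alpha,\beta}N/\log^2N$, and so $\log\log(1/\delta_N)\sim\log N$. Since $\delta_N$ is non-increasing in $N$, Theorem~\ref{thm:informal} follows.

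These two statements give the guarantees of \cite[Theorems 1.3 and 1.4]{GS23} with an explicit error term. Theorem~\ref{thm:UB} allows $\mu$ to vary with $N$, and it includes the uniformity in $(\alpha,\beta)$ stated without proof in \cite[Remark 1.2]{GS23}. In Theorem~\ref{thm:LB} a single reservoir attains the exact constant, whereas the reservoir in \cite{GS23} depends on the desired accuracy.

\subsubsection*{The Idea of the Proof}

Imagine an arm whose $k$-th reward has mean $q(k)$, where $\theta(q(k))$ falls like $-v\log k$. To travel from $\alpha$ to $\beta$ within the budget, it needs $v\approx(\theta(\alpha)-\theta(\beta))/L$. Relative entropy is locally half the squared distance in the coordinate $\theta$. So, with $U$ uniform on $[0,1]$, the best imitation of the first $n$ rewards by an arm of constant mean has relative entropy about
\[
\frac{nv^2}{2}\operatorname{Var}(\log U)=\frac{nv^2}2\approx\frac{c_{\alpha,\beta}\,n}{L^2}.
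\]
This cost is linear in $n$. Making every arm appear to decay therefore costs $c_{\alpha,\beta}N/L^2$, however the budget is divided, and this gives the lower bound. Conversely, suppose we reject an arm as soon as its total reward falls behind $q(1)+\dots+q(n)$. A true arm must then pay the same cost in order to be rejected at time $n$, and this gives the upper bound.

\section{Arms with Decaying Means}

A \emph{profile} is a non-increasing function $q:[1/e,N]\to J$. For a word $x\in\{0,1\}^n$ with $n\le N$, and for $r\in[0,1]$, let
\[
P_r(x)=\prod_{k\le n}r^{x_k}(1-r)^{1-x_k},
\qquad
Q(x)=\prod_{k\le n}q(k)^{x_k}(1-q(k))^{1-x_k}.
\]
These are the probabilities that a true arm and a decaying arm begin with the rewards $x$. We use the same symbols for the laws of their reward sequences. The \emph{surplus} of $x$ after $k$ samples is
\[
D_k=\sum_{j\le k}\big(x_j-q(j)\big).
\]

\subsection{Summation by Parts}

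Because profiles are monotone, a one-sided bound on the surplus gives a one-sided bound on the likelihood ratio. Theorem~\ref{thm:LB} uses one side and Theorem~\ref{thm:UB} uses the other.

\begin{lemma}\label{lem:parts}
Let $q$ be a profile, let $r\in J$, and let $x\in\{0,1\}^n$ satisfy $|D_n|\le h$. Define $R$ by
\[
\log\frac{Q(x)}{P_r(x)}=\sum_{k\le n}\kl(q(k),r)+R.
\]
If $D_k\le h$ for all $k\le n$, then $R\le Ch$. If $D_k\ge-h$ for all $k\le n$, then $R\ge-Ch$.
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Let $w_k=\log\frac{q(k)}{1-q(k)}-\log\frac r{1-r}$. The $k$-th reward contributes $\kl(q(k),r)+(x_k-q(k))w_k$ to the log-likelihood ratio. Hence
\[
R=\sum_{k\le n}(D_k-D_{k-1})w_k=w_nD_n+\sum_{k<n}(w_k-w_{k+1})D_k.
\]
The sequence $w_k$ is non-increasing and $|w_k|\le C$. So the coefficients $w_k-w_{k+1}$ are non-negative and have bounded sum, which gives both claims.
\end{proof}

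\subsection{The Cost of Decay}

A profile has \emph{speed at most $v$} if $\theta(q(s))-\theta(q(t))\le v\log(t/s)$ for all $s\le t$. It has \emph{speed exactly $v$} if equality always holds.

\begin{lemma}\label{lem:cost}
Let $q$ have speed at most $v$, where $v\le4/L$. Let $1\le n\le N$ and $r=q(n/e)$. Then
\begin{equation}\label{eq:cost}
\sum_{k\le n}\kl(q(k),r)\le\frac{nv^2}2+O\Big(1+\frac n{L^3}\Big).
\end{equation}
If the speed is exactly $v$, then \eqref{eq:cost} is an equality, and $\sum_{k\le n}(q(k)-r)=O(1+n/L^2)$.
\end{lemma}

\begin{proof}
For $j=1,2,3$, the function $\log^j(n/t)$ decreases on $(0,n]$. Its integral is $j!\,n$, of which $O(L^j)$ comes from $(0,1]$. So $\sum_{k\le n}\log^j(n/k)$ lies between $j!\,n-O(L^j)$ and $j!\,n$. The numbers $z_k=\log(n/k)-1$ therefore satisfy
\begin{equation}\label{eq:moments}
\sum_{k\le n}z_k=O(L),\qquad\sum_{k\le n}z_k^2=n+O(L^2),\qquad\sum_{k\le n}|z_k|^3\le7n.
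\end{equation}
Put $\Delta_k=\theta(q(k))-\theta(r)$. Then $|\Delta_k|\le v|z_k|$, and $\Delta_k=vz_k$ if the speed is exactly $v$. Since $\theta'(r)=1/\sqrt{r(1-r)}$, Taylor expansion on $J$ gives
\begin{align*}
q(k)-r&=\sqrt{r(1-r)}\,\Delta_k+O(\Delta_k^2),\\
\kl(q(k),r)&=\frac{(q(k)-r)^2}{2r(1-r)}+O(|q(k)-r|^3)=\frac{\Delta_k^2}2+O(|\Delta_k|^3).
\end{align*}
Now sum over $k$, using \eqref{eq:moments} and $v\le4/L$.
\end{proof}

\section{Lower Bound for Fixed Budget}

Let $\mu$ be the reservoir of Theorem~\ref{thm:LB}, and set
\[
P(x)=\int P_p(x)\,\mu(dp),\qquad P^-(x)=\int_{p<\beta}P_p(x)\,\mu(dp).
\]
Thus $P(x)$ is the probability that a fresh arm begins with $x$, and $P^-(x)$ is the probability that it does so and has mean below $\beta$.

\subsection{A Reservoir of Decaying Arms}

Let
\[
m=L^8,\qquad M=N/L^3,\qquad v=\frac{\theta(\alpha)-\theta(\beta)}{\log(M/m)}.
\]
For $p\in J$, define a profile $q_p$ by
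\[
\theta(q_p(t))=\min\Big\{\theta(p),\ \max\big\{\theta(\beta),\ \theta(\alpha)-v\log(t/m)\big\}\Big\}.
\]
It has speed at most $v$, and $v\le4/L$. It equals $p$ for $t\le m$, and it equals $\min(p,\beta)$ for $t\ge M$. Let $Q_p$ be the law of the corresponding rewards. Call $x\in\{0,1\}^n$ \emph{$p$-typical} if its surplus with respect to $q_p$ satisfies $|D_k|\le L\sqrt k$ for all $k\le n$, and set
\[
W(x)=\int Q_p(x)\,\mathbf 1\{x\text{ is $p$-typical}\}\,\mu(dp).
\]

\begin{lemma}\label{lem:dominate}
There is $\kappa=v^2/2+O(L^{-3})$ such that every word $x$ of length $0\le n\le N$ satisfies
\[
W(x)\le e^{\kappa n}P(x)\qquad\text{and}\qquad W(x)\le e^{CM}P^-(x).
\]
\end{lemma}

\begin{proof}
The function $r\mapsto\log P_r(x)$ is $CN$-Lipschitz on $J$. Integrating over an interval of length $1/N$ that contains $r$, and lies in $J$ or in $[\beta/2,\beta]$ respectively, gives
\begin{equation}\label{eq:smooth}
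P_r(x)\le CN\,P(x)\quad(r\in J),\qquad P_r(x)\le CN\,P^-(x)\quad(\beta/2\le r\le\beta).
\end{equation}
If $x$ is $p$-typical, then Lemma~\ref{lem:parts} gives, for every $r\in J$,
\begin{equation}\label{eq:typical}
Q_p(x)\le P_r(x)\exp\Big(\sum_{k\le n}\kl(q_p(k),r)+CL\sqrt n\Big).
\end{equation}

The first claim is immediate for $n\le m$, because then $Q_p(x)=P_p(x)$. For $n>m$, take $r=q_p(n/e)$. Both $L\sqrt n$ and $\log(CN)$ are $O(n/L^3)$. So \eqref{eq:cost}, \eqref{eq:smooth} and \eqref{eq:typical} give $Q_p(x)\le e^{\kappa n}P(x)$ whenever $x$ is $p$-typical. Now integrate over $p$.

For the second claim, take $r=\min(p,\beta)$. The terms with $k\ge M$ in \eqref{eq:typical} vanish, and the others are bounded by $C$. Both $L\sqrt n$ and $\log(CN)$ are $O(M)$. So $Q_p(x)\le e^{CM}P^-(x)$ whenever $x$ is $p$-typical, and we integrate again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LB}}

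By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Since the arms are i.i.d., we may number them in order of first use, so that only $a_1,\dots,a_{N+1}$ are ever sampled or output.

The sequence $y\in\{0,1\}^N$ of observed rewards determines the output $i^*$ and the possibly empty word $x^i$ seen from each arm. The lengths of these words sum to $N$. The algorithm observes $y$ exactly when every arm $a_i$ begins with $x^i$. Independence of the arms and Lemma~\ref{lem:dominate} now give
\[
\bbP[p_{i^*}<\beta]=\sum_yP^-(x^{i^*})\prod_{i\ne i^*}P(x^i)\ \ge\ e^{-\kappa N-CM}\sum_y\prod_iW(x^i).
\]
To evaluate the last sum, draw the $p_i$ from $\mu$ as before, give $a_i$ a sequence of $N$ rewards with law $Q_{p_i}$, and run the same algorithm. The sum is the probability, in this experiment, that every observed word $x^i$ is $p_i$-typical. By \eqref{eq:hoeffding} and a union bound over all $i\le N+1$ and $k\le N$, it is at least $1-2N(N+1)e^{-2L^2}\ge1/2$.

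Finally $\log(M/m)=L-11\log L$, so
\[
-\log\bbP[p_{i^*}<\beta]\le\kappa N+CM+\log2=\Big(c_{\alpha,\beta}+O\Big(\frac{\log L}L\Big)\Big)\frac N{L^2}.
\]
This proves Theorem~\ref{thm:LB}.\qed

\section{An Optimal Algorithm with Fixed Budget}

Now let $\mu$ be any reservoir with $G_\mu^{-1}(1-\eta)\ge\alpha$. Then $\mu([0,\tau])<1-\eta$ for every $\tau<\alpha$, and hence $\mu([\alpha,1])\ge\eta$.

\subsection{The Algorithm}

In this section we use the parameters and profile given by
\[
\varrho=\frac{\log L}L,\qquad v=\frac{\theta(\alpha-\varrho)-\theta(\beta+\varrho)}L,\qquad\theta(q(t))=\theta(\alpha-\varrho)-v\log t.
\]
Thus $q$ falls from $q(1)=\alpha-\varrho$ to $q(N)=\beta+\varrho$ with speed exactly $v$, and $v\le4/L$. Since $v=o(\varrho)$, we also have $q(1/e)\le\alpha$, so $q$ takes values in $J$. The algorithm samples the current arm until its surplus falls to $-1$ or below.

\begin{algorithm}[ht]
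\caption{Find an arm of mean at least $\beta$ with $N$ samples}\label{alg:main}
\DontPrintSemicolon
$(i,n,D)\leftarrow(1,0,0)$\;
\For{$t=1,\dots,N$}{
Sample $a_i$ and call the reward $x$.\;
$n\leftarrow n+1$, and then $D\leftarrow D+x-q(n)$\;
\If{$D\le-1$}{
\textbf{Reject} $a_i$ and set $(i,n,D)\leftarrow(i+1,0,0)$.\;
}
}
Return $a_i$.\;
\end{algorithm}

For the analysis, draw $N$ rewards for every arm in advance. The \emph{rejection time} of an arm is
\[
T=\min\{n\le N:D_n\le-1\},
\]
with $T=\infty$ if there is no such $n$. The pairs $(p_i,T_i)$ are i.i.d., and we write $(p,T)$ for one of them.

\subsection{Analysis of the Rejection Time}

We first show that a late rejection is unlikely, whatever the mean of the arm.

\begin{lemma}\label{lem:late}
There is $\lambda=v^2/2-O(L^{-3})$ such that for all $p\in[0,1]$ and $1\le n\le N$,
\[
P_p[T=n]\le Ce^{-\lambda n}\,Q[T=n].
\]
\end{lemma}

\begin{proof}
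Let $x\in\{0,1\}^n$ be a word with $T=n$. Then $D_k>-1$ for $k<n$, and $-2\le D_n\le-1$. With $r=q(n/e)$, Lemmas~\ref{lem:parts} and \ref{lem:cost} give
\[
\log\frac{Q(x)}{P_r(x)}\ge\frac{nv^2}2-O\Big(1+\frac n{L^3}\Big).
\]
The likelihood $P_p(x)$ is largest when $p$ is the empirical mean $\hat p$ of $x$. By Lemma~\ref{lem:cost},
\[
n(\hat p-r)=D_n+\sum_{k\le n}(q(k)-r)=O(1+n/L^2).
\]
Therefore
\[
\log\frac{P_p(x)}{P_r(x)}\le n\,\kl(\hat p,r)\le\frac{n(\hat p-r)^2}{r(1-r)}=O\Big(1+\frac n{L^4}\Big).
\]
The two likelihood bounds give $P_p(x)\le Ce^{-\lambda n}Q(x)$. Now sum over $x$.
\end{proof}

Fix this value of $\lambda$. It is positive, since
\begin{equation}\label{eq:lambda}
\lambda=\frac{c_{\alpha,\beta}+O(\varrho)}{L^2}.
\end{equation}

\begin{lemma}\label{lem:moment}
We have $\bbE[e^{\lambda T};T\le N]\le1-1/L$.
\end{lemma}

\begin{proof}
Let $\tau=\min(T,N)$. We apply optional stopping twice, in the manner of Wald's identity.

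First suppose $p\ge\alpha$. Then each increment $x_k-q(k)$ has mean at least $\varrho$, so $e^{-\varrho D_n}$ is a $P_p$-supermartingale by \eqref{eq:hoeffding}. Stopping at $\tau$ gives $P_p[T\le N]\le e^{-\varrho}$. Hence
\begin{equation}\label{eq:survive}
\bbP[T\le N]\le1-\eta(1-e^{-\varrho})\le1-\eta\varrho/2.
\end{equation}

Under $Q$, the increments are bounded and centered, with variance bounded below. If $s=K/L$ for a large enough constant $K$, then \eqref{eq:lambda} gives
\[
\bbE_Q\,e^{-s(x_k-q(k))}=1+\frac{s^2}2q(k)(1-q(k))+O(s^3)\ge e^\lambda.
\]
So $e^{-sD_n-\lambda n}$ is a $Q$-submartingale. Stopping at $\tau$ and using $D_\tau\ge-2$ gives $\bbE_Q\,e^{-\lambda\tau}\ge e^{-2s}$. By Lemma~\ref{lem:late}, averaged over $p\sim\mu$,
\begin{equation}\label{eq:excess}
\bbE[e^{\lambda T}-1;T\le N]\le C\sum_{n\le N}(1-e^{-\lambda n})\,Q[T=n]\le C\,\bbE_Q[1-e^{-\lambda\tau}]=O(1/L).
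\end{equation}
Adding \eqref{eq:survive} and \eqref{eq:excess} proves the lemma, because $\varrho L\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:UB}}

If $p<\beta$, then each increment $x_k-q(k)$ has mean at most $-\varrho$. The event $T>n$ forces $D_n>-1$. So Markov's inequality for $e^{\varrho D_n}$ and \eqref{eq:hoeffding} give, for $0\le n\le N$,
\begin{equation}\label{eq:bad}
\bbP[T>n,\ p<\beta]\le e^{\varrho-7\varrho^2n/8}\le2e^{-\lambda n}.
\end{equation}
The algorithm returns $a_{j+1}$ exactly when the remaining budget $n=N-T_1-\dots-T_j$ is non-negative and $T_{j+1}>n$. Condition on the first $j$ arms and apply \eqref{eq:bad}. Independence and Lemma~\ref{lem:moment} then give
\begin{align*}
\bbP[p_{i^*}<\beta]
&\le\sum_{j\ge0}\bbE\big[2e^{-\lambda(N-T_1-\dots-T_j)};\ T_1,\dots,T_j\le N\big]\\
&\le2e^{-\lambda N}\sum_{j\ge0}(1-1/L)^j=2Le^{-\lambda N}.
\end{align*}
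Together with \eqref{eq:lambda}, this proves Theorem~\ref{thm:UB}.\qed

\end{document}
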